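# On Global Control of Multi-machine Power Systems through a Single Field Winding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much actuation is needed to control a power system globally. The model consists of Park machines with linear magnetics on a connected, lossy RLC network with constant-impedance loads, and it retains all electromagnetic transients. The only control is the field voltage of one machine, with no prescribed amplitude limit. We assume nonzero shaft torque at that machine, and nondegenerate windings, which is automatic for round rotors without dampers.

We prove that controllability has only two obstructions. The first consists of circuit modes that no machine can excite, and these decay by themselves. The second is a null set of states in which two rotors move in unison; it requires a coincidence of parameters that fails for almost all inertias. Away from both, any state can be steered exactly to any other in any prescribed time.

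Without such modes and coincidences, and with all machines excited, measurements at the actuated machine suffice for this steering. Without the coincidences, every network flow that this input stabilizes locally is also globally stabilizable by a bounded, switched state feedback. For round rotors without dampers, the local property holds at every nonsingular flow, for almost all dampings and field resistances. The results are structural: the voltages and transients involved may far exceed equipment ratings.

## I. Introduction

This paper takes up two questions about the first-principles model of a power system: how few actuators suffice to control it globally, and what has to be measured for that purpose.

Arghir and Dörfler [1] characterized the steady-state network flows of the port-Hamiltonian multi-machine model (see also [2]). They designed a controller under which all solutions approach the critical set of a network potential. That controller drives the torque and field voltage of each of the $n$ machines and measures every rotor angle. Other angle configurations were left open.

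Other large-signal results likewise place a condition or a controller at every source. This is so for compositional analysis [3], for excitation control of lossy reduced models [4], [5], and for converter networks [6]. Recent passivity-based designs also act on the machines whose behaviour they shape [7], [8]. Linear theory shows that one control station can be enough near an operating point [9], but it says nothing about a remote machine that has lost synchronism. We know of no earlier global result with a single actuated machine.

Here $2n-1$ of the $2n$ inputs are held constant, and only one field voltage remains. Under Assumption 1 (nondegenerate windings, nonzero torque at the actuated machine) we obtain three results.

1. On every connected network, the system is exactly controllable in arbitrary time with unconstrained input, apart from hidden circuit modes and an invariant null set (Theorem V.4). The null set is empty unless two machines are *tied*, meaning that their parameters satisfy one explicit equation.
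2. With no hidden modes, no ties and all machines excited, the steering needs only the angle, current and voltage of the actuated machine (Theorem V.5).
3. With no ties, local stabilizability of a flow implies global stabilizability by bounded state feedback (Theorem V.6). For the machines of [1], this covers every nonsingular flow, for almost all dampings and field resistances (Proposition V.7).

The proof uses dissipation, which is usually the obstacle in energy-based design. The stator resistance lets the field winding accelerate its own rotor, so that the machine can inject a pulse of any orientation. Such a pulse exerts a reluctance torque on the nearest machines, and harmonics of that torque separate their rotors. Currents induced in those rotors then make each of them a further actuator.

The framework is the saturation method of Jurdjevic and Kupka [10]. The generation of harmonics is in the spirit of Agrachev and Sarychev [11], and uses the symmetric product of mechanical control theory [12]. The closest network result known to us is that of Cuneo and Eckmann [13], who propagate a bracket condition through polynomial oscillator networks. The genericity argument is a variant of [9], and the passage to feedback is a covering argument as in [14].

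Section II fixes notation and Section III presents the model. Section IV identifies the obstructions, and Section V proves the main results. Section VI gives two examples.

## II. Notation

The $\alpha\beta$-plane is identified with $\mathbb C$, with imaginary unit $j$. Unit vectors are denoted by $e_k$, and $\mathbb 1$ is the vector of ones. Our state spaces are products of a torus and a real vector space, so a tangent vector also denotes a constant vector field.

For a vector field $Y$, we write $\partial Y$ for its Jacobian, $\Phi^Y_s$ for its flow, and $Yh$ for the derivative of a function $h$ along it. The bracket is $[Y,Y']=\partial Y'\,Y-\partial Y\,Y'$. The pull-back by a diffeomorphism is $\Phi^*Y=(\partial\Phi)^{-1}Y\circ\Phi$. The Taylor coefficients of $(\Phi^Y_s)^*Y'$ in $s$ are $\mathrm{ad}_Y^iY'/i!$. Inputs are piecewise constant unless stated otherwise.

## III. Modelling

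We consider $n\ge2$ machines on a connected graph of buses and lines. The model is that of [1], extended to allow saliency, damper windings, and any number of machines per bus, including none. All inertias, dampings, resistances, conductances, capacitances and line inductances are positive.

### A. Synchronous machine dynamics

With the machine index omitted, the Park model [15] reads

$$
\begin{aligned}
\dot\theta&=\omega, & M\dot\omega&=-D\omega+d\,i_q-q\,i_d+u_m,\\
\dot\lambda_r&=-R_ri_r+e_1u_f, & \dot\lambda_s&=-R_si_s+v_b .
\end{aligned}\tag{1}
$$

Here $u_m$ is the shaft torque, $u_f$ the field voltage and $v_b$ the bus voltage. In the rotor frame, the stator flux and current are $d+jq=e^{-j\theta}\lambda_s$ and $i_d+ji_q=e^{-j\theta}i_s$. The real vector $\lambda_r$ lists the rotor fluxes, with the field winding first, and $R_r$ is diagonal. The currents are

$$
\begin{bmatrix}i_d\\ i_q\\ i_r\end{bmatrix}=
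\begin{bmatrix}\gamma_d&0&p_d^\top\\ 0&\gamma_q&p_q^\top\\ p_d&p_q&K\end{bmatrix}
\begin{bmatrix}d\\ q\\ \lambda_r\end{bmatrix}.\tag{2}
$$

This inverse inductance matrix is symmetric and positive definite. Each winding lies on the $d$- or $q$-axis, the field winding lies on the $d$-axis, and no entry of the matrix couples the two axes. We put $\Delta=\gamma_d-\gamma_q$.

The control input is $u=u_{f,1}$. All torques and all other field voltages are constants.

**Assumption 1.**

(i) Every machine has $\Delta\ne0$, that is, unequal subtransient inductances.

(ii) For every machine, the pair $(R_rK,\,[R_rp_d\ \ R_rp_q])$ is controllable, that is, no rotor mode is hidden from the stator.

(iii) Machine 1 has $p:=e_1^\top p_d\neq0$ and $u_m\ne0$. □

A *basic machine* is one as in [1], with a round rotor, no dampers, and positive inductances satisfying $L_sL_r>L_m^2$. With $\mu=L_m/L_s$ and $\ell=L_r-\mu L_m$, it has

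$$
\gamma_q=1/L_s,\quad \Delta=\mu^2/\ell,\quad p_d=-\mu/\ell,\quad p_q=0,\quad K=1/\ell .
$$

For basic machines, Assumption 1 thus reduces to $u_{m,1}\neq0$.

### B. Transmission network dynamics

Let $E$ be the signed bus–line incidence matrix, and let $B$ be the 0–1 matrix assigning machines to buses. The bus voltages and line currents satisfy

$$
C\dot v=-Gv-Ei_t-Bi_s,\qquad L_t\tfrac{\mathrm d}{\mathrm dt}i_t=-R_ti_t+E^\top v,\tag{3}
$$

where $C,G,L_t,R_t$ are diagonal.

### C. Combined system

Let $z=(\lambda_s,v,i_t)$ and $\gamma=\mathrm{diag}(\gamma_{q,k})$. Then

$$
\dot z=Az-\sum_k\sigma_kb_k,\qquad
A=\begin{bmatrix}-R_s\gamma&B^\top&0\\ -C^{-1}B\gamma&-C^{-1}G&-C^{-1}E\\ 0&L_t^{-1}E^\top&-L_t^{-1}R_t\end{bmatrix},\tag{4}
$$

where $b_k=(R_{s,k}e_k,\,C^{-1}Be_k,\,0)$ and $\sigma_k=i_{s,k}-\gamma_{q,k}\lambda_{s,k}$. By (2),

$$
\sigma_k=\tfrac12\Delta_k\big(\lambda_{s,k}+e^{2j\theta_k}\bar\lambda_{s,k}\big)+e^{j\theta_k}(p_{d,k}+jp_{q,k})^\top\lambda_{r,k}.\tag{5}
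$$

Note that $Ae_k=-\gamma_{q,k}b_k$. The matrix $A$ is Hurwitz, because $\mathrm{blkdiag}(\gamma,C,L_t)A$ has a negative definite symmetric part.

With $x=(\theta,\omega,\lambda_r,z)\in\mathcal X$, the system takes the real-analytic form

$$
\dot x=f(x)+u\,g,\tag{6}
$$

where $g$ is the constant direction of the field flux of machine 1.

Let $H$ be the total kinetic, magnetic and electric energy. It is proper on $\mathcal X$. The dissipated power is a positive definite quadratic form in the speeds, currents and voltages, and the supplied power is linear in them. For bounded $u$ there are therefore $c_1,c_2>0$ with

$$
-c_1(1+H)\le\dot H\le c_1-c_2H.\tag{7}
$$

In particular, solutions exist for all positive and negative times.

## IV. Problem Formulation

We first describe two invariant sets that limit what any input can do. Assumption 1 is in force from now on.

### A. Hidden circuit modes

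Let $\mathcal R$ be the complex span of all vectors $A^\nu b_k$, $\nu\ge0$, and put

$$
\mathcal X_0=\{x\in\mathcal X: z\in\mathcal R\}.
$$

Call a cycle of the graph *uniform* if all its lines have the same ratio $R_t/L_t$.

**Lemma IV.1 (Hidden modes).** For every input, $\mathcal X_0$ is invariant in both time directions and attracts all solutions exponentially. If every bus carries a machine, then $\mathcal X_0$ is the set on which the flux $\sum\pm L_{t,e}i_{t,e}$ around every uniform cycle vanishes. In that case, $\mathcal X_0=\mathcal X$ if and only if no cycle is uniform.

*Proof of Lemma IV.1:* Modulo $\mathcal R$, equation (4) is $\dot z=Az$, which gives the first claim.

Since $A$ is invertible, $A^{-1}\mathcal R=\mathcal R$, so $\mathcal R$ contains all stator directions $e_k$. If every bus carries a machine, the vectors $b_k$ then supply all voltage directions. The remaining part of $\mathcal R$ is the smallest $L_t^{-1}R_t$-invariant space of line currents containing the range of $L_t^{-1}E^\top$.

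In the inner product defined by $L_t$, its orthogonal complement is the largest $L_t^{-1}R_t$-invariant subspace of $\ker E$. That subspace is spanned by eigenvectors, which are circulations on lines of equal ratio. Hence it is spanned by the uniform cycles. ∎

### B. Rotors that move in unison

Let $\delta_{kl}$ be the graph distance between the buses of machines $k$ and $l$. Define

$$
\pi_{kl}=\sum_{\text{shortest paths}}\ \prod_{\text{buses }b}C_b^{-1}\prod_{\text{lines }e}L_{t,e}^{-1}>0,
$$

where the products run along the path and include its end buses.

**Lemma IV.2 (First arrival).** For $k\ne l$, the number $e_k^\top A^\nu b_l$ is zero if $\nu\le2\delta_{kl}$ and equals $\pi_{kl}$ if $\nu=2\delta_{kl}+1$.

*Proof of Lemma IV.2:* Expand the product as a sum over walks through the entries of $A$. A shortest walk starts at the voltage entry of $b_l$, which is the inverse capacitance of that bus. It follows a shortest path, using two steps per line, and enters $\lambda_{s,k}$ in one last step of weight 1. Crossing line $e$ from bus $a$ to bus $b$ has weight $-E_{ae}E_{be}/(L_{t,e}C_b)=1/(L_{t,e}C_b)$. ∎

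For $k\ge2$ put

$$
\alpha_k=\Delta_k\pi_{k1}^2/M_k,\qquad \zeta_k=\alpha_ke^{-2j\theta_k}.\tag{8}
$$

Let $\mathcal P$ be the set of pairs $2\le k<l$ with $\delta_{k1}=\delta_{l1}$, and let $h_{kl}=|\zeta_k-\zeta_l|^2$.

**Definition 1 (Ties).** A pair $(k,l)\in\mathcal P$ is *tied* if $|\alpha_k|=|\alpha_l|$. □

Whatever the electrical parameters, there are no ties for almost all inertias.

For an analytic function $h$, let $N(h)$ be the set of states in $\mathcal X_0$ from which $h$ vanishes for all $t\geq 0$ under every input. Define

$$
\mathcal Z=\bigcup_{\mathcal P}N(h_{kl}),\qquad
\mathcal G=\Big\{x\in\mathcal X_0:\ q_1\prod_{\mathcal P}h_{kl}\ne0\Big\}.
$$

From a state in $\mathcal Z$, two tied rotors keep a constant relative angle whatever the input. The set $\mathcal G$ is open and dense in $\mathcal X_0$.

We will repeatedly use the field $X=[g,f]$. With all quantities referring to machine 1,

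$$
X=-\frac{p\,q}{M}\,\partial_\omega-(R_rKe_1)\cdot\partial_{\lambda_r}-p\,e^{j\theta}b_1,\tag{9}
$$

where the last term is a direction in $z$. Since the axes are uncoupled, direct computation gives

$$
Xq=Xi_q=0,\qquad Xd=-pR_s,\qquad fq=-\omega d-R_si_q+\mathrm{Im}(e^{-j\theta}v_b).\tag{10}
$$

**Lemma IV.3 (The exceptional set).** The set $\mathcal Z$ is closed, has measure zero in $\mathcal X_0$, and is invariant in both time directions. It is empty if there are no ties. For each $x\in\mathcal X_0\setminus\mathcal Z$ there are input values $u_1,\dots,u_r$ such that

$$
\Phi^{f+u_rg}_{t_r}\circ\dots\circ\Phi^{f+u_1g}_{t_1}(x)\tag{11}
$$

lies in $\mathcal G$ for a dense set of $(t_1,\dots,t_r)\in\mathbb R^r$.

*Proof of Lemma IV.3:* Each $N(h)$ is closed. The value of $h$ at (11) is analytic in the times, so it vanishes for all real times if it vanishes for positive ones. Hence $N(h)$ is invariant in both directions. The equation $h_{kl}=0$ requires a tie and fixes $\theta_k-\theta_l$ modulo $\pi$. This proves the claims about $\mathcal Z$.

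Next we show that $N(q_1)$ is empty. By invariance, if a function vanishes on $N(q_1)$, so do its derivatives along $f$, $g$ and $X$. By (10),

$$
Xfq=p\,q\,d/M+pR_s\omega,
$$

so $\omega$ vanishes there. Then $f\omega=0$ gives $d\,i_q+u_m=0$, and applying $X$ gives $i_q=0$. A point of $N(q_1)$ would thus force $u_{m,1}=0$, contrary to Assumption 1.

Now let $x\notin\mathcal Z$. For each of the functions $q_1$ and $h_{kl}$, some list of input values makes it a nonzero analytic function of the times in (11). The concatenation of these lists does so for all of them at once. Their product is then nonzero on a dense set. ∎

### C. Definition of control specifications

A *network flow* $\Gamma$ is the orbit of a solution, for constant inputs, of the form $\theta=\theta^*+\omega_0t\mathbb 1$, $\lambda_r=\lambda_r^*$, $z=e^{j\omega_0t}z^*$ with $\omega_0>0$. By Lemma IV.1, $\Gamma\subset\mathcal X_0$.

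**Problem 1 (Single-machine control problem).** Using only $u$, steer system (6) between prescribed states, and render a prescribed network flow globally asymptotically stable.

## V. Control Design

### A. Motions that take no time

We work on $\mathcal X_0$. For open sets $U,V$, let $t(U,V)$ be the infimum of the durations of solutions from $U$ to $V$. Put

$$
\mathsf T(x,y)=\sup\{t(U,V): U\ni x,\ V\ni y\}.
$$

This function is jointly lower semicontinuous. The *cost* $c(Y)\in[0,\infty]$ of a smooth field $Y$ is the least $a$ such that $\mathsf T(x,\Phi^Y_s(x))\le as$ whenever $s>0$ and the flow is defined.

Let $\mathcal L_0$ be the smallest Lie algebra that contains $g$ and is closed under bracketing with $f$. Let $\mathcal M$ consist of the finite combinations of its elements with coefficients in $C^\infty(\mathcal G)$. By the Leibniz rule, $\mathcal M$ is closed under brackets, including brackets with $f$.

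**Definition 2 (Free fields).** A smooth field $Y$ is *free* if $c(Y)=c(-Y)=0$ and $Y|_{\mathcal G}\in\mathcal M$. A subspace $\mathcal W$ of tangent vectors is *free* if all smooth fields with values in $\mathcal W$ are free. □

**Lemma V.1 (Saturation rules).**

(a) The cost is subadditive. The free fields form a vector space that contains $g$. If $Y,Y'$ are free and $Y$ is constant, then $[Y,Y']$ is free.

(b) Let $Y$ be free and complete, with $(\Phi^Y_s)^*f=f+sf_1+\dots+s^rf_r$ and $r\geq1$. Then every $f_i|_{\mathcal G}$ lies in $\mathcal M$, and $c(f_r)=0$. If $r$ is odd, then $f_r$ is free. If $r=2$ and $f_2$ is free, then $f_1$ is free.

(c) Suppose finitely many free fields take values in $\mathcal W$, are invariant under translations by $\mathcal W$, and span $\mathcal W$ at every point of $\mathcal G$. Then $\mathcal W$ is free.

*Proof of Lemma V.1:* We start with a composition property. Let $\mathsf T(x,y)\le a$, and let $\phi$ be continuous near $y$ with $\mathsf T(y',\phi(y'))\le b$ there. We claim that $\mathsf T(x,\phi(y))\le a+b$.

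Take open sets $U\ni x$ and $W\ni\phi(y)$. Some input of duration less than $a+\varepsilon$ takes a point of $U$ to a point $y'$ near $y$ with $\phi(y')\in W$. The image of $U$ under that input is an open neighbourhood of $y'$. It is therefore joined to $W$ in time less than $b+\varepsilon$, which proves the claim.

The composition property and lower semicontinuity have three consequences.

- $c(Y+Y')\le c(Y)+c(Y')$, by the Trotter product formula.
- $c(Y)\le\liminf c(Y_i)$ if $Y_i\to Y$ locally in $C^1$.
- $c((\Phi^Y_s)^*Y')\le c(Y')$ for free complete $Y$ and real $s$, since the flow of this field is $\Phi^Y_{-s}\circ\Phi^{Y'}_t\circ\Phi^Y_s$.

Moreover, $c$ is positively homogeneous and $c(f+ug)\le1$.

For (a), divide $f+ug$ by $|u|$ and let $u\to\pm\infty$ to see that $g$ is free. The bracket is the limit of $((\Phi_s^Y)^*Y'-Y')/s$ as $s\to0$.

For (b), we have $f_i=\mathrm{ad}_Y^if/i!\in\mathcal M$ on $\mathcal G$. The pull-back has cost at most 1. Divide it by $|s|^r$ and let $s\to\pm\infty$. In the last case, subtract $s^2f_2$ first and divide by $|s|$.

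For (c), let $x\in\mathcal G$ and $y\in\mathcal W$. Some constant combination of the given fields equals $y$ on $x+\mathcal W$, so $\mathsf T(x,x+y)=0$. By density, this holds for all $x$. Hence every $\mathcal W$-valued field has cost zero. On $\mathcal G$, it is a smooth combination of the given fields. ∎

Sums of free subspaces are free. Translating $\omega_k$ by $s$ changes $f$ by $s(\partial_{\theta_k}-D_kM_k^{-1}\partial_{\omega_k})$. Rules (b) and (c) therefore give

$$
\mathbb R\partial_{\omega_k}\text{ is free}\ \Longrightarrow\ \mathbb R\partial_{\theta_k}\text{ is free}.\tag{12}
$$

### B. Global controllability

**Lemma V.2 (From the field winding to the network).** The subspace $\mathbb Cb_1$ is free.

*Proof of Lemma V.2:* The field $f$ is affine in $\lambda_r$, so $X=[g,f]$ is free by rule (b). It depends only on $\theta_1$ and $q_1$, which are constant along its flow. Thus $\Phi^X_s(x)=\tilde x:=x+sX(x)$. Dropping the index 1,

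$$
(\Phi^X_s)^*f(x)=f(\tilde x)+\frac{sp}{M}\,(fq)(\tilde x)\,\partial_\omega+jsp\,\tilde\omega\,e^{j\theta}b_1 .
$$

Here $\tilde\omega=\omega-spq/M$ and $\tilde d=d-spR_s$. The first and last terms have degree at most two in $s$. By (10), $(fq)(\tilde x)$ equals $-\tilde\omega\tilde d$ plus terms affine in $s$. The pull-back is therefore cubic in $s$, with leading coefficient

$$
f_3=-\frac{p^3R_s}{M^2}\,q\,\partial_\omega.\tag{13}
$$

The degree is odd, so $f_3$ is free. Since $q\neq0$ on $\mathcal G$, rule (c) shows that $\mathbb R\partial_\omega$ is free. By (12), so is $\mathbb R\partial_\theta$.

Remove the $\omega$-component from (9), and bracket once and twice with $\partial_\theta$. This shows that $je^{j\theta}b_1$ and $e^{j\theta}b_1$ are free. Rule (c) completes the proof. ∎

Let $\mathcal W_k$ be spanned by $\partial_{\theta_k}$, $\partial_{\omega_k}$, all directions of $\lambda_{r,k}$, and $\mathbb Cb_k$. We say that machine $k$ is *captured* if $\mathcal W_k$ is free. For a real vector $a\in\mathcal R$, we write $a_k=e_k^\top a$ for its stator entries.

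**Lemma V.3 (Propagation).** Let $a\in\mathcal R$ be real, with $\mathbb Ca$ free. Let $S$ be a possibly empty set of machines with $a_k\ne0$, and suppose that every other machine with $a_k\ne0$ is captured. Suppose also that the numbers

$$
\xi_k=\Delta_ka_k^2M_k^{-1}e^{-2j\theta_k},\qquad k\in S,
$$

are pairwise distinct at every point of $\mathcal G$. Then all machines in $S$ are captured, and $\mathbb CAa$ is free.

*Proof of Lemma V.3:*

**Step 1:** (Reluctance torque) For $w\in\mathbb C$, write $f(x+swa)=f+sf_1+s^2f_2$. The only terms of $f$ that are quadratic in $z$ are the torques $-\Delta_kd_kq_k$. Hence

$$
f_2=-\tfrac12\sum_k\Delta_ka_k^2M_k^{-1}\,\mathrm{Im}(w^2e^{-2j\theta_k})\,\partial_{\omega_k}.
$$

This field has cost zero and changes sign when $w$ is replaced by $jw$. So it is free, and then $f_1$ is free too.

For functions $\varphi=(\varphi_k(\theta_k))_{k\in S}$, put $V[\varphi]=\sum_{k\in S}\varphi_k\partial_{\omega_k}$. Products and derivatives of such functions are taken entrywise. Removing the captured machines from $f_2$ shows that $V[\mathrm{Re}(w\xi)]$ is free for every $w$.

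**Step 2:** (Separation of the rotors) The flow of $V[\varphi]$ adds $s\varphi$ to $\omega$. The pull-back of $f$ is quadratic in $s$, with leading coefficient $-V[\varphi\varphi']$. By rule (b),

$$
V[\varphi]\text{ is free}\ \Longrightarrow\ -V[(\varphi^2)']\text{ has cost zero and lies in }\mathcal M.\tag{14}
$$

Suppose that $V[\mathrm{Re}(w\xi^\nu)]$ is free for all $w$, for some $\nu\geq1$. Take $\varphi=\mathrm{Re}(w\xi^\nu)$ and $\chi=\mathrm{Re}(w_0\xi)$.

The moduli $|\xi_k|$ are constant, so $(\varphi^2)'$ changes sign under $w\mapsto jw$. By (14), $V[(\varphi^2)']$ is free, and likewise $V[(\chi^2)']$. Applying (14) to $\varphi\pm\chi$ and adding these two fields shows that $V[(\varphi\chi)']$ is free. Now

$$
\mathrm{Re}(w\xi^\nu)\,\mathrm{Re}(\xi)-\mathrm{Re}(jw\xi^\nu)\,\mathrm{Re}(j\xi)=\mathrm{Re}(w\xi^{\nu+1}),
$$

and differentiating the right side only multiplies $w$ by $-2j(\nu+1)$. By induction, $V[\mathrm{Re}(w\xi^\nu)]$ is free for all $\nu\ge1$ and all $w$.

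On $\mathcal G$ the $\xi_k$ are distinct and nonzero. By the Vandermonde determinant, the fields with $\nu\le|S|$ and $w\in\{1,j\}$ span all $\partial_{\omega_k}$, $k\in S$. Rule (c) and (12) show that the speed and angle directions of these machines are free.

**Step 3:** (Induced currents) Remove from $f_1$ its speed components and its terms in $\mathcal W_k$ for captured $k\notin S$. By (1), (2) and (5), what remains is the free field

$$
wAa-\sum_{k\in S}a_k\Big[\tfrac12\Delta_k\big(w+\bar we^{2j\theta_k}\big)b_k+R_{r,k}\big(p_{d,k}\mathrm{Re}(we^{-j\theta_k})+p_{q,k}\mathrm{Im}(we^{-j\theta_k})\big)\cdot\partial_{\lambda_{r,k}}\Big].\tag{15}
$$

Bracketing with $\partial_{\theta_k}$ differentiates this field in $\theta_k$. The operators $\partial_{\theta_k}^2(\partial_{\theta_k}^2+1)$ and $\partial_{\theta_k}^2(\partial_{\theta_k}^2+4)$ isolate its second and first harmonics. By rule (c), the second harmonic makes $\mathbb Cb_k$ free. The first makes the rotor directions $R_{r,k}p_{d,k}$ and $R_{r,k}p_{q,k}$ free.

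Let $y$ be any free constant direction of $\lambda_{r,k}$. Since $f$ is affine in $\lambda_r$, the field $[y,f]$ is free. It equals $-R_{r,k}K_ky$, up to terms along $\partial_{\omega_k}$ and $\mathbb Cb_k$. By Assumption 1(ii), all directions of $\lambda_{r,k}$ are free, so machine $k$ is captured.

The sum in (15) is now free, and hence so is $wAa$. ∎

**Theorem V.4 (Controllability from one field winding).** Consider system (6) on a connected network, under Assumption 1. For all $x_0,x_1\in\mathcal X_0\setminus\mathcal Z$ and every $T>0$, some piecewise constant $u:[0,T]\to\mathbb R$ steers $x(0)=x_0$ to $x(T)=x_1$. No solution enters or leaves $\mathcal X_0\setminus\mathcal Z$.

In particular, suppose that every bus carries a machine, no cycle is uniform and there are no ties. Then any two states of $\mathcal X$ can be joined in time $T$.

*Proof of Theorem V.4:*

**Step 1:** (All directions are free) Starting from Lemma V.2, apply Lemma V.3 to $a=A^\nu b_1$ for $\nu=0,1,2,\dots$. At each stage, let $S$ consist of the machines whose entry $a_k$ is nonzero for the first time.

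For $\nu=0$ we have $S=\{1\}$. For $\nu>0$, Lemma IV.2 gives $S=\{k\ge2:2\delta_{k1}+1=\nu\}$ and $\xi_k=\zeta_k$, and these are distinct on $\mathcal G$. The graph is connected, so every machine is eventually captured.

Lemma V.3 with $S=\emptyset$ then makes every $\mathbb CA^\nu b_k$ free. The whole tangent space of $\mathcal X_0$ is therefore free. It follows that $\mathsf T\equiv0$, and that $\mathcal L_0$ has full rank on $\mathcal G$.

**Step 2:** (Exact endpoints) By Lemma IV.3, $x_0$ can be steered into $\mathcal G$ in time less than $T/3$. By Theorem A of the Appendix, the states reachable from $x_0$ at time $T/3$ include a nonempty open set $U$. The same argument in reversed time gives a nonempty open set $V$, all of whose points can be steered to $x_1$ in time $T/3$.

**Step 3:** (Exact duration) Choose a nonempty open $V'\subset V$ and $0<\varepsilon<T/3$ such that $\Phi^f_t(V')\subset V$ for $0\le t\le\varepsilon$. Since $\mathsf T\equiv0$, some solution joins the open set $\Phi^f_{T/3-\varepsilon}(U)$ to $V'$ in a time $s<\varepsilon$. Continue it with $u=0$ for the time $\varepsilon-s$. This joins $U$ to $V$ in time exactly $T/3$, and so $x_0$ to $x_1$ in time $T$.

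The remaining claims follow from Lemmas IV.1 and IV.3. ∎

**Remark 1 (Torques cannot replace the field).** Suppose instead that all $n$ torques are controlled and all field voltages are constant. Then $(\lambda_r,z)$ obeys an affine equation whose coefficients are bounded uniformly in $\theta$. Its reachable set at time $T$ is bounded, so the conclusion of Theorem V.4 fails. □

### C. Steering from local measurements

Call a machine $k\ge2$ *excited* if $u_f\,p_d^\top K^{-1}e_1\ne0$. This says that its field voltage and its field–stator mutual inductance are nonzero. Let

$$
y=(e^{j\theta_1},\,i_{s,1},\,v_{b,1})
$$

be the measurement taken at machine 1.

**Theorem V.5 (One machine observes the network).** Let Assumption 1 hold on a connected network. Suppose that $\mathcal X_0=\mathcal X$, there are no ties, and machines $2,\dots,n$ are excited. Then for every $T>0$ there is a smooth input on $[0,T/2]$ under which the record of $y$ determines $x(0)$.

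Consequently, for every $x_1\in\mathcal X$, the input on $[T/2,T]$ can be chosen as a function of this record so that $x(T)=x_1$ from every initial state.

*Proof of Theorem V.5:* By Theorem B of the Appendix and Theorem V.4, it suffices to show that any two distinct states give different outputs for some input.

Let $\mathcal O$ be the set of smooth complex functions that agree on every indistinguishable pair of states. Smooth functions of elements of $\mathcal O$ belong to $\mathcal O$. Let $\mathcal B$ be the set of smooth fields that map $\mathcal O$ into itself. It is a Lie algebra, it contains $f$ and $g$, and it is closed under multiplication by real elements of $\mathcal O$.

Call machine $k$ *resolved* if $e^{j\theta_k},\omega_k,\lambda_{s,k},\lambda_{r,k}$ belong to $\mathcal O$ and the constant fields in $\mathcal W_k$ belong to $\mathcal B$.

**Step 1:** (Reciprocity) Let $\Sigma=\mathrm{blkdiag}(\gamma,-C,L_t)$. This is the form "magnetic minus electric energy" that underlies the network potential of [1]. The matrix $\Sigma A$ is symmetric, and $a^\top\Sigma b_k=-(Aa)_k$. For real $a$, define

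$$
\Psi_a=a^\top\Sigma z+\sum_ka_k\sigma_k,\qquad\text{so that}\qquad f(a^\top\Sigma z)=\Psi_{Aa}.\tag{16}
$$

**Step 2:** (Start) The function $\Psi_{b_1}=R_{s,1}i_{s,1}-v_{b,1}$ is measured, and differentiating $e^{j\theta_1}$ gives $\omega_1\in\mathcal O$. By (13), $q_1\partial_{\omega_1}\in\mathcal B$, and hence $q_1\in\mathcal O$.

For $h\in\mathcal O$, the function $\partial_{\omega_1}h$ therefore agrees on indistinguishable pairs with $q_1\ne0$. By Lemma IV.3, every indistinguishable pair is a limit of such pairs. So $\partial_{\omega_1}\in\mathcal B$. The rest of the proof of Lemma V.2 uses only brackets and coefficients depending on $\theta_1$ and $q_1$. Hence $\mathbb Cb_1\subset\mathcal B$.

**Step 3:** (Induction) Take $a=A^\nu b_1$ and $S$ as in the proof of Theorem V.4. Assume that $\mathbb Ca\subset\mathcal B$, that $\Psi_a\in\mathcal O$, and that the machines of earlier stages are resolved. The terms of those machines can then be removed from $\Psi_a$, $f_1$ and $f_2$.

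The fields $V[\mathrm{Re}(w\xi^i)]$ were obtained from $f_2$ by brackets and linear combinations, so they lie in $\mathcal B$. Differentiating $\Psi_a$ along $a$ gives a constant plus $\frac12\sum_SM_k\bar\xi_k$. Furthermore,

$$
V[\varphi]\,f\sum_SM_k\xi_k=-2j\sum_SM_k\xi_k\varphi_k .
$$

Thus $\sum_SM_k\xi_k^i\in\mathcal O$ for all $i\ge1$. By the Vandermonde determinant, these sums determine the set $\{\xi_k\}_{k\in S}$. Without ties, the moduli $|\xi_k|$ are distinct constants, so the sums determine each $\xi_k$.

For $k\in S$ it follows that $e^{2j\theta_k},\omega_k\in\mathcal O$. The field $\partial_{\omega_k}$ is a combination of the fields $V$ with coefficients smooth in $\xi$, so $\partial_{\omega_k},\partial_{\theta_k}\in\mathcal B$.

Now separate the harmonics of $\Psi_a$ in $\theta_k$, using (5), and drop the index. The second harmonic gives $\lambda_s\in\mathcal O$, so $e^{j\theta}d$ and $e^{j\theta}q$ lie in $\mathcal O$ too. The first harmonic, together with its conjugate times $e^{2j\theta}$, gives $e^{j\theta}p_d^\top\lambda_r,\ e^{j\theta}p_q^\top\lambda_r\in\mathcal O$.

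Consider the space of affine functions $\phi(\lambda_r)$ with $e^{j\theta}\phi\in\mathcal O$. Applying $f$ shows that this space is invariant under differentiation along $-R_rK\lambda_r+e_1u_f$. Evaluate the characteristic polynomial of $-R_rK$ at this derivation and apply it to $p_d^\top\lambda_r$. The result is a nonzero multiple of the constant $u_f\,p_d^\top K^{-1}e_1$. So $e^{j\theta}\in\mathcal O$ for an excited machine, while for machine 1 it is measured.

The vectors $(KR_r)^ip_d$ and $(KR_r)^ip_q$ span the rotor space by Assumption 1(ii). Hence $\lambda_r\in\mathcal O$.

All coefficients used in Step 3 of the proof of Lemma V.3 now belong to $\mathcal O$. That computation shows that the machines in $S$ are resolved and that $\mathbb CAa\subset\mathcal B$. Finally, $a^\top\Sigma z\in\mathcal O$, so $\Psi_{Aa}\in\mathcal O$ by (16).

**Step 4:** (Circuit state) Eventually all machines are resolved. By (16), the real vectors $a$ with $a^\top\Sigma z\in\mathcal O$ then form an $A$-invariant space. It contains every stator direction $e_k$, and hence every $A^\nu b_k$. Since $\mathcal X_0=\mathcal X$, it is the whole space. Thus $\mathcal O$ separates points. ∎

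### D. A bounded feedback solution

**Theorem V.6 (Local implies global).** Let Assumption 1 hold on a connected network without ties. Let $\Gamma$ be a network flow for the given constant inputs and $u=u^*$. Suppose that a locally Lipschitz feedback $u=u_{\rm loc}(x)$, possibly constant, makes $\Gamma$ locally asymptotically stable. Then a bounded, switched state feedback for $u$ makes $\Gamma$ globally asymptotically stable on $\mathcal X$.

*Proof of Theorem V.6:* Choose a bounded open neighbourhood $\mathcal N$ of $\Gamma$ that is forward invariant and attracted to $\Gamma$ under $u_{\rm loc}$, and on which $u_{\rm loc}$ is bounded. By (7) and Lemma IV.1, all solutions with $u=u^*$ converge to one compact set $\mathcal K\subset\mathcal X_0$.

Fix $T>0$. By Theorem V.4, each point of $\mathcal K$ is steered into $\mathcal N$ at time $T$ by some input. The same input works on a neighbourhood of that point in $\mathcal X$. Finitely many such neighbourhoods $O_1,\dots,O_r$, with inputs $u^1,\dots,u^r$, cover $\mathcal K$.

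At the times $0,T,2T,\dots$, select the law for the next interval as follows.

- If $x\in\mathcal N$, use $u_{\rm loc}$.
- Otherwise, if $x\in\bigcup_i O_i$, use $u^i$ for the least $i$ with $x\in O_i$.
- Otherwise, use $u^*$.

This input is bounded. The third case cannot persist forever, and the second is followed by the first, which is permanent. So every solution converges to $\Gamma$. Stability holds because solutions starting in $\mathcal N$ see only $u_{\rm loc}$. ∎

It remains to verify the local hypothesis, which we do for basic machines. For these,

$$
\sigma=-\mu i_re^{j\theta},\qquad\lambda_r=\ell i_r+\mu d,\qquad d\,i_q-q\,i_d=\mu i_rq .
$$

Given $\omega_0>0$ and $i_r^*\in\mathbb R^n_{>0}$, the network flow map of [1] and the steady-state electrical torques are

$$
\hat z(\theta)=(j\omega_0I-A)^{-1}\sum_l\mu_li^*_{r,l}e^{j\theta_l}b_l,\qquad
\hat\tau_k(\theta)=-\mu_ki_{r,k}^*\,\mathrm{Im}\big(e^{-j\theta_k}e_k^\top\hat z(\theta)\big).
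$$

Every $\theta^*\in\mathbb T^n$ defines a flow, with constant inputs $u_f=R_ri_r^*$ and $u_m=D\omega_0\mathbb 1+\hat\tau(\theta^*)$. The load-flow Jacobian $J=\partial\hat\tau(\theta^*)$ satisfies $J\mathbb 1=0$. We call the flow *nonsingular* if $J$ has rank $n-1$. Such a flow need not be stable in open loop.

**Proposition V.7 (Stabilization of nonsingular flows).** Consider basic machines on a connected network. Fix the data $(\omega_0,i_r^*,\theta^*)$ of a nonsingular flow, and all parameters except $\kappa=(D_1,\dots,D_n,R_{r,1},\dots,R_{r,n})$. For almost every $\kappa\in\mathbb R^{2n}_{>0}$, the flow is locally exponentially stabilizable through $u$. If there are no ties, then for almost every $\kappa$ it is globally stabilizable as in Theorem V.6.

*Proof of Proposition V.7:*

**Step 1:** (Linearization) In the frame rotating at $\omega_0$, the deviations from the flow satisfy

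$$
\begin{aligned}
\dot{\tilde z}&=(A-j\omega_0I)\tilde z+\textstyle\sum_l\mu_le^{j\theta_l^*}(\tilde i_{r,l}+ji^*_{r,l}\tilde\theta_l)\,b_l,\\
0&=M_k\ddot{\tilde\theta}_k+D_k\dot{\tilde\theta}_k-\mu_k(q_k^*\tilde i_{r,k}+i^*_{r,k}\tilde q_k),\\
\tilde u_{f,k}&=\tfrac{\mathrm d}{\mathrm dt}(\ell_k\tilde i_{r,k}+\mu_k\tilde d_k)+R_{r,k}\tilde i_{r,k},
\end{aligned}
$$

where $\tilde d_k+j\tilde q_k=e^{-j\theta_k^*}\tilde\lambda_{s,k}-j(d_k^*+jq_k^*)\tilde\theta_k$.

Regard this as a real system. Since $A$ is Hurwitz, $\tilde z$ can be eliminated for $\mathrm{Re}\,s\ge0$. This leaves

$$
P(s)\begin{bmatrix}\tilde\theta\\ \tilde i_r\end{bmatrix}=e_{n+1}\tilde u,\qquad P(s)=P_0(s)+\mathrm{blkdiag}(sD,R_r),
$$

with $P_0$ rational and independent of $\kappa$. On this half-plane, $\det P$ is the characteristic polynomial up to a nonvanishing analytic factor. The Hautus test there is that $[P(s)\ \ e_{n+1}]$ has full row rank.

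For $k\ne l$, write

$$
F(s)=\mu_le^{j(\theta_l^*-\theta_k^*)}e_k^\top\big((s+j\omega_0)I-A\big)^{-1}b_l=F_1(s)+jF_2(s),
$$

where $F_1,F_2$ have real coefficients. The four entries of $P_0$ that couple machine $l$ to machine $k$ are nonzero multiples of $F_1,F_2,sF_1,sF_2$.

By Lemma IV.2, the strictly proper function $F$ is nonzero, so it has poles. They are symmetric about the line $\mathrm{Im}\,s=-\omega_0$. If $F_1$ or $F_2$ vanished identically, they would also be symmetric about the real axis, which is impossible for a finite nonempty set. So none of the four entries vanishes identically.

**Step 2:** (Modes with $s\ne0$) Put $Z(s)=P_0(s)\,\mathrm{blkdiag}(s^{-1}I,I)$. If the Hautus test fails at $s\neq0$ with $\mathrm{Re}\,s\geq0$, then

$$
\eta^\top\big(Z(s)+\mathrm{diag}\,\kappa\big)=0
$$

for some $\eta\ne0$ with $\eta_{n+1}=0$. Let $S$ be the support of $\eta$, and normalize one entry to 1. The pairs $(s,\eta_S)$ then range in a Zariski open subset of $\mathbb C^{|S|}$.

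Since $n\ge2$, some index in $S$ and some index $i'\notin S$ belong to different machines. By Step 1, the equation $(\eta^\top Z(s))_{i'}=0$ is nontrivial. It confines $(s,\eta_S)$ to a variety of dimension less than $|S|$.

The equations for $i\in S$ give $\kappa_i=-(\eta^\top Z(s))_i/\eta_i$. Thus $\kappa_S$ lies in a rational image of that variety, and so in the zero set of a nonzero polynomial. There are finitely many supports, so only a null set of real $\kappa$ is excluded.

**Step 3:** (The mode $s=0$) The matrix $P(0)$ is block triangular, with diagonal blocks $J$ and $R_r$. The derivative of $\det P$ at zero is affine in $D$, and the coefficient of $D_k$ is $\det(R_r)(\mathrm{adj}\,J)_{kk}$. Nonsingularity gives $\mathrm{adj}\,J=\mathbb 1\beta^\top$ with $\beta\neq0$. Hence zero is a simple eigenvalue for almost every $\kappa$.

**Step 4:** (Conclusion) The system is equivariant under $(\theta,z)\mapsto(\theta+\phi\mathbb 1,e^{j\phi}z)$. In the quotient by this symmetry, the flow is an equilibrium and the simple zero eigenvalue is removed. The linearization there is stabilizable, so a linear feedback in the quotient coordinates gives local exponential stability.

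Finally, ties do not depend on $\kappa$, and $u_{m,1}\neq0$ for all but one value of $D_1$. Theorem V.6 therefore applies. ∎

## VI. Examples

Consider first the three-machine test system of [1], with machine 1 actuated. Its only cycle has line ratios $R_t/L_t$ of about $35.1$, $43.7$ and $29.2\ \mathrm s^{-1}$, so $\mathcal X_0=\mathcal X$. Machines 2 and 3 are both at distance one. Its parameters give

$$
\Delta_2/\Delta_3\approx743,\qquad\pi_{21}/\pi_{31}\approx24.7,\qquad M_3/M_2=4.5 .
$$

Thus $\alpha_2/\alpha_3\approx2\cdot10^6$, and there is no tie. Whenever $u_{m,1}\ne0$, any two states of this 27-dimensional system can be joined using the first field voltage alone. If the other two field voltages are nonzero, measurements at machine 1 suffice.

Next, let $n=3$, and let machines 2 and 3 be identical units with equal inputs on one bus. The states in which their variables coincide form an invariant set, so $\mathcal Z$ is not empty. However, every state of $\mathcal X_0$ with $\sin(\theta_2-\theta_3)\ne0$ lies outside $\mathcal Z$. From such a state, even these two units can be steered to independently chosen speeds.

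## VII. Conclusions

For nondegenerate machines on a connected linear network, one unconstrained field voltage controls the full electromechanical state. The only exceptions are hidden circuit modes and tied rotors moving in unison. When hidden modes and ties are absent and all machines are excited, the same machine can also observe the state. For the model of [1], any nonsingular flow can be globally stabilized with one input in place of $2n$, for almost all inertias, dampings and field resistances.

These results settle what the model allows, but they do not provide a practical controller. The construction needs the network parameters and passes through large transients, and magnetic saturation is not modelled. The input bound in Theorem V.6 is finite but not estimated. The least field voltage ceiling that permits global stabilization remains open.

## Appendix

### A. Elements of analytic control theory

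Let $\dot x=f(x)+ug(x)$ be a real-analytic system on a connected analytic manifold, with solutions defined for all times under bounded inputs. Let $\mathcal L_0$ be as in Section V-A.

**Theorem A (Strong accessibility, from [16]).** Suppose that $\mathcal L_0$ spans the tangent space at $x$. Then for every $t>0$, the set of states reachable from $x$ at time exactly $t$ by piecewise constant inputs has nonempty interior.

**Theorem B (Universal inputs, from [17]).** Let the system have a real-analytic output. For every $t>0$ there is a smooth input on $[0,t]$ that distinguishes every pair of initial states distinguished by some input.
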